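\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathrm{C}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Id}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Quantum and No-Signaling Cooperation Between Transmitters: Gains Approaching a Factor of $K$ and All Asymptotic Triples of Capacity Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $K$-user discrete memoryless interference and multiple access channels whose transmitters share classical, finite-dimensional quantum, or no-signaling resources. Nam et al. proved that, on a class of channels induced by pseudo-telepathy games, nonclassical cooperation gives a strictly larger sum capacity than classical cooperation. We determine which gains are possible. The three capacity regions of any channel are nested convex sets with the same single-user rates. We show that, up to scaling and limits, there is no other constraint: every such triple arises from game channels with growing alphabets. For polytopes the error is a constant number of bits at every scale. In particular, entanglement between the transmitters can multiply the sum capacity by a factor arbitrarily close to $K$. On other channels, no-signaling cooperation beats all entangled block codes by such a factor. Neither factor can exceed $K$. We also show that, on every channel in the class of Nam et al., a type of cooperation attains their upper bound on the sum capacity if and only if the game has value one for that type.
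\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{hared} entanglement carries no message, but it lets separated parties coordinate in ways that shared randomness does not. In a network, this coordination can raise capacity even when all messages and channels are classical. The effect was found for interference channels (ICs) by Quek and Shor \cite{QS} and for multiple access channels (MACs) by Leditzky et al. \cite{LALS}, and was developed in \cite{SLSS,PDB,Yun}. The examples are built from nonlocal games: the channel is good when its inputs form winning question--answer pairs.

Nam et al. \cite{Nam} unified several of these examples in a class of \emph{game channels}. Let $\mathcal C_s^{\C},\mathcal C_s^{\Q},\mathcal C_s^{\NS}$ be the sum capacities under classical, quantum, and no-signaling cooperation between the transmitters. Their main theorem states that $\mathcal C_s^{\C}<\mathcal C_s^r$ if the game can be won with certainty by cooperation of type $r\in\{\Q,\NS\}$ but not classically. The proof uses compactness and does not give the size of the gap. They also leave open whether $\mathcal C_s^{\Q}<\mathcal C_s^{\NS}$ when the game has no-signaling value one and quantum value less than one. The obstacle is that entangled transmitters may choose the questions themselves by measurement, so a code need not induce a strategy for the game. The bounds for assisted senders in \cite{SLSS} concern a model in which the shared resource cannot alter the questions.

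The strongest quantitative results known to us are due to Yao and Jafar. They proved that no-signaling assistance multiplies the sum capacity of a $K$-user MAC without state by at most $K$ \cite[Thm.~3]{YJ1}. They then constructed ``sum-product-lock'' MACs with $\mathcal C_s^{\NS}/\mathcal C_s^{\C}\to K$ \cite[Thm.~2]{YJ2}. These theorems do not locate $\mathcal C_s^{\Q}$ between the other two capacities. Large entanglement gains are known when the transmitters have causal state information \cite{YJ1}. For MACs without state, the gains surveyed in \cite{YJ1} are below $6\%$.

In this work, we ask \emph{which triples of classical, quantum, and no-signaling capacity regions can occur}, and we answer the question up to scaling and limits. Our results hold for every $K\ge2$, and for both ICs and MACs.
\begin{enumerate}
\item The only constraints are that the regions are compact, convex, downward closed and nested, and that they have the same single-user rates. Every triple of polytopes satisfying these constraints is realized by a game channel at every scale $L\ge 1$, with an additive error independent of $L$ (Theorem~\ref{thm:main}). The alphabets grow with $L$.
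\item Each of $\mathcal C_s^{\Q}/\mathcal C_s^{\C}$ and $\mathcal C_s^{\NS}/\mathcal C_s^{\Q}$ has supremum $K$, already over channels of pseudo-telepathy games. With $\ell$ output bits per user, each of the corresponding differences can be $(K-1)\ell-O_K(1)$, which is optimal up to the constant (Corollary~\ref{cor:sum}).
\item On every game channel, including the noisy ones, $\mathcal C_s^r$ equals the upper bound of \cite{Nam} if and only if the game has $r$-value one (Theorem~\ref{thm:iff}). This implies the main theorem of \cite{Nam} and settles the question left open there.
\end{enumerate}

As in \cite{YJ2}, our channels deliver their inputs only when certain locks are open, and the classical converse rests on a forbidden bipartite subgraph, in the manner of K\H{o}v\'ari, S\'os, and Tur\'an \cite{KST}. The main new step is a converse against arbitrary entangled block codes. We prove an operator inequality for products of graphs without four-cycles. It shows that our locks without four-cycles confine entangled transmitters to time sharing, up to a constant. In contrast, a lock that only excludes $3\times3$ complete subgraphs with distinct questions confines classical transmitters in the same way, yet can be opened with entanglement.

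Section~\ref{sec:model} gives the model. Section~\ref{sec:main} constructs the channels and proves the results. Section~\ref{sec:conc} discusses what remains open.

\section{System Model and Preliminaries}\label{sec:model}

\emph{Notation}: Fix $K\ge2$ and let $[K]=\{1,\dots,K\}$. The index $i$ refers to a user and $j$ to a channel use. We write $X=(X_i)_{i\in[K]}$ and $X_{-i}=(X_k)_{k\ne i}$, and $X_{[K],j}$ for the inputs at use $j$. Logarithms are to base two, and $e_i$ is the $i$-th unit vector. We denote the operator norm by $\|\cdot\|$ and the Schatten $p$-norm by $\|\cdot\|_p$. A \emph{sub-POVM} is a finite family of positive semidefinite operators whose sum is at most the identity $\Id$. Hilbert spaces are finite-dimensional, with no bound on the dimension.

\subsection{Communication with transmitter cooperation}

\begin{definition}
A conditional distribution $P(a_1,\dots,a_K|q_1,\dots,q_K)$ is a cooperation of type
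\begin{enumerate}
\item $\C$ if it is a mixture of products $\prod_iP(a_i|q_i)$;
\item $\Q$ if it equals $\Tr(\rho\bigotimes_i\Pi^i_{a_i|q_i})$ for a state $\rho$ and local POVMs $\Pi^i_{\cdot|q_i}$;
\item $\NS$ if, for every $i$, the marginal distribution of $a_{-i}$ does not depend on $q_i$.
\end{enumerate}
We order the types by $\C\prec\Q\prec\NS$. Each class is contained in the next.
\end{definition}

The third condition is the standard one, used also in \cite{YJ2}. The condition displayed in \cite{Nam} constrains only single-party marginals; the two agree for $K=2$.

A discrete memoryless IC (DM-IC) is a channel $P_{Y_{[K]}|X_{[K]}}$ with finite alphabets, used without feedback. An $r$-code of length $n$ and rates $R=(R_i)$ has independent uniform messages $M_i\in\mathcal M_i$ with $|\mathcal M_i|=\lceil2^{nR_i}\rceil$. Its encoder $P_{X^n|M}$ is a cooperation of type $r$, and its $i$-th decoder estimates $M_i$ from $Y_i^n$. In a DM-MAC, one decoder sees the whole output and estimates all messages. The capacity region $\mathcal C^r$ is the closure of the set of rates achievable by $r$-codes with vanishing average error, and $\mathcal C_s^r=\max_{R\in\mathcal C^r}\sum_iR_i$. For $r=\C$ we may assume deterministic encoders, by fixing the best value of all randomness.

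\begin{remark}\label{rem:mac}
Merging the receivers turns a DM-IC into a DM-MAC and cannot shrink $\mathcal C^r$. For game channels, we therefore prove converses for the MAC and achievability for the IC.
\end{remark}

A \emph{rate region} is a nonempty compact convex subset of $\mathbb R_{\ge0}^K$ that is closed under decreasing coordinates. Its $i$-th \emph{intercept} is the maximum of $R_i$ over the region. We compare regions by the Hausdorff distance $d$ induced by the maximum norm.

\begin{definition}
A triple of rate regions $(\mathcal R^{\C},\mathcal R^{\Q},\mathcal R^{\NS})$ is \emph{admissible} if $\mathcal R^{\C}\subseteq\mathcal R^{\Q}\subseteq\mathcal R^{\NS}$ and the three regions have the same intercepts.
\end{definition}

The following observation underlies \cite[Thm.~3]{YJ1}. We include a proof because we reuse \eqref{eq:cut}.

\begin{lemma}\label{lem:adm}
For every DM-IC or DM-MAC, $(\mathcal C^{\C},\mathcal C^{\Q},\mathcal C^{\NS})$ is admissible. In particular, $\mathcal C_s^{\NS}\le K\mathcal C_s^{\C}$.
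\end{lemma}
\begin{IEEEproof}
Convexity follows from time sharing, and only the intercepts need further argument. Let $Y$ be the output seen by the decoder of $M_i$. No-signaling makes $M_i$ independent of $X_{-i}^n$. By Fano's inequality and memorylessness,
\begin{equation}\label{eq:cut}
nR_i-o(n)\le I(M_i;Y^n|X_{-i}^n)\le\sum_{j=1}^nI(X_{i,j};Y_j|X_{-i,j}).
\end{equation}
Hence $R_i$ is at most the largest capacity of a channel from $X_i$ to $Y$ with $x_{-i}$ fixed. This rate is achievable without cooperation. Finally, $\mathcal C_s^{\NS}$ is at most the sum of the intercepts, and $\mathcal C_s^{\C}$ is at least the largest one.
\end{IEEEproof}

\subsection{Nonlocal games and game channels}

A game $G$ has finite question sets $\mathcal Q_i$, finite answer sets $\mathcal A_i$, and a winning set $\mathcal W\subseteq\prod_i(\mathcal Q_i\times\mathcal A_i)$. Its \emph{$r$-value} $p_w^r(G)$ is the supremum of the winning probability over cooperations of type $r$, with uniform questions. It is an \emph{$r$-pseudo-telepathy game} if some cooperation of type $r$ always wins and $p_w^{\C}(G)<1$.

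We use one known fact about games. The two-player magic square game, with questions in $[3]$ and answers in $\{0,1\}^3$, has no perfect classical strategy and has a perfect quantum strategy using two EPR pairs \cite{Aravind,BBT}.

\begin{definition}[\cite{Nam}]\label{def:game}
A DM-IC with $\mathcal X_i=\mathcal Q_i\times\mathcal A_i$ is a \emph{$G$-game channel} if the following hold.
\begin{enumerate}
\item On winning inputs, the output distribution is $\prod_iP_i(y_i|q_i)$.
\item Each $P_i$ has a unique capacity-achieving input distribution and is weakly symmetric. That is, its rows $P_i(\cdot|q)$ are permutations of one another, and $\sum_qP_i(y|q)$ is independent of $y$. Let $h_i$ be the entropy of a row.
\item On each losing input, the output entropy is strictly greater than $\sum_ih_i$.
\end{enumerate}
\end{definition}

A uniform input to $P_i$ gives a uniform output and achieves its capacity $\log|\mathcal Y_i|-h_i$. The simplest game channel is the channel $N_G$ of \cite{LALS}. It has $\mathcal Y_i=\mathcal Q_i$ with $|\mathcal Q_i|\ge2$. It outputs the question tuple on a winning input, and a uniformly random tuple on a losing input.

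\section{Main Results}\label{sec:main}

\subsection{DM-ICs from games with pairwise locks}

Let $\mathcal V$ be a set of $J\ge1$ \emph{modes}. Each mode $v$ has a type in $\{\C,\Q,\NS\}$ and a vector $\ell_v=(\ell_{v,1},\dots,\ell_{v,K})$ of nonnegative integers. Put $\ell=\max\{2,\max_{v,i}\ell_{v,i}\}$, and let $\F$ be the field with $2^\ell$ elements. Choose subsets $\mathcal Q_{v,i}\subseteq\F$ of size $2^{\ell_{v,i}}$.

Choose also maps $f_t,f_t':\F\to[3]$, for $t\in[85\ell]$, with the following property. For any two three-element subsets of $\F$, there is a $t$ such that $f_t$ is injective on the first and $f'_t$ is injective on the second. A random pair of maps serves two given subsets with probability $(2/9)^2$. Independent random maps therefore fail with probability at most $2^{6\ell}e^{-340\ell/81}<1$, so a suitable choice exists.

\begin{definition}\label{def:lock}
In the game $G_{\mathcal V}$, player $i$ receives $q_i\in\F$. The answer consists of a mode $v_i$ and, for each $k\ne i$, keys $\alpha_{ik}\in\F$ and $\beta_{ik}\in(\{0,1\}^3)^{85\ell}$. Each pair $i<k$ has two locks.
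\begin{enumerate}
\item The \emph{field lock} is open if $\alpha_{ik}+\alpha_{ki}=q_iq_k$.
\item The \emph{square lock} is open if, for every $t$, the answers $\beta_{ik,t},\beta_{ki,t}$ win the magic square game on questions $f_t(q_i),f'_t(q_k)$.
\end{enumerate}
The players \emph{win in mode $v$} if they all announce $v$, each $q_i$ lies in $\mathcal Q_{v,i}$, and all locks required by $v$ are open. Type $\C$ requires no lock, type $\Q$ requires all square locks, and type $\NS$ requires all field locks. All other inputs lose.
\end{definition}

The field lock is the CHSH game over $\F$ \cite{BM,BS}, and is essentially the two-user lock of \cite{YJ2}. Both locks have the following property.

\begin{lemma}\label{lem:free}
Take three inputs of player $i$ with distinct questions, and three inputs of player $k$ with distinct questions. Neither lock of this pair is open on all nine combinations.
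\end{lemma}
\begin{IEEEproof}
For the square lock, choose $t$ such that $f_t,f'_t$ are injective on the respective questions. The $t$-th keys would form a perfect deterministic strategy for the magic square game. For the field lock, take two inputs of each player. The alternating sum of the four lock equations is
\begin{equation}\label{eq:c4}
(q_i-q_i')(q_k-q_k')=0,
\end{equation}
which is impossible for distinct questions.
\end{IEEEproof}

Let $\mathcal P^r$ be the smallest rate region containing
\begin{equation}\label{eq:P}
\{\ell_v:\ \mathrm{type}(v)\preceq r\}\ \cup\ \{\ell_{v,i}e_i:\ v\in\mathcal V,\ i\in[K]\}.
\end{equation}
We will show that $\mathcal C^r(N_{G_{\mathcal V}})$ equals $\mathcal P^r$ up to a constant. Thus a mode of type at most $r$ serves all users at once, while a mode of higher type serves essentially one user at a time.

\subsection{Examples}

\begin{example}\label{ex:one}
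Take a single mode of type $r\in\{\Q,\NS\}$ with vector $(\ell,\dots,\ell)$, where $\ell\ge2$. Denote the channel by $N^r_\ell$. Then $\mathcal P^r$ is the cube $[0,\ell]^K$, and the region of each lower type is the simplex $\sum_iR_i\le\ell$. The game is an $r$-pseudo-telepathy game, by Lemma~\ref{lem:free} and the strategies in Proposition~\ref{prop:ach} below.
\end{example}

\begin{example}\label{ex:three}
Fix $1\le\xi\le\zeta\le K$. Take three modes of types $\C,\Q,\NS$, whose vectors have all entries equal to $\lfloor\ell/\zeta\rfloor$, $\lfloor\xi\ell/\zeta\rfloor$, and $\ell$, respectively. The largest sum rates in $\mathcal P^{\C},\mathcal P^{\Q},\mathcal P^{\NS}$ are within $K$ of $K\ell/\zeta$, $K\xi\ell/\zeta$, and $K\ell$.
\end{example}

\subsection{The possible enhancements of capacity}

\begin{theorem}\label{thm:main}
Let $(\mathcal R^{\C},\mathcal R^{\Q},\mathcal R^{\NS})$ be an admissible triple of polytopes, and let $J$ be the sum of their numbers of vertices. For every $L\ge1$ there is a game $G$ such that $N_G$, both as an IC and as a MAC, satisfies
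\begin{equation}\label{eq:main}
d\big(\mathcal C^r(N_G),\,L\mathcal R^r\big)\le9K^2\log(J+1)\qquad\text{for all }r\in\{\C,\Q,\NS\}.
\end{equation}
Moreover, an arbitrary triple of rate regions is a limit of triples $L^{-1}(\mathcal C^{\C},\mathcal C^{\Q},\mathcal C^{\NS})$, with $L>0$ and the DM-IC varying, if and only if it is admissible. The same holds for DM-MACs, and in both cases game channels suffice.
\end{theorem}

The construction has the following consequences for the sum capacity.

\begin{corollary}\label{cor:sum}
The following hold both for ICs and for MACs.
\begin{enumerate}
\item For every $\ell\ge2$, the channels of Example~\ref{ex:one} satisfy
\begin{align*}
\mathcal C_s^{\C}(N_\ell^{\Q})&\le\ell+18K(1+\log K),&\mathcal C_s^{\Q}(N_\ell^{\Q})&=K\ell,\\
\mathcal C_s^{\Q}(N_\ell^{\NS})&\le\ell+6K^3,&\mathcal C_s^{\NS}(N_\ell^{\NS})&=K\ell.
\end{align*}
Every channel with at most $2^{K\ell}$ joint output symbols has $\mathcal C_s^{\NS}-\mathcal C_s^{\C}\le(K-1)\ell$.
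\item Over all channels with $\mathcal C_s^{\C}>0$, the set of pairs $(\mathcal C_s^{\Q}/\mathcal C_s^{\C},\,\mathcal C_s^{\NS}/\mathcal C_s^{\C})$ has closure $\{(\xi,\zeta):1\le\xi\le\zeta\le K\}$.
\end{enumerate}
\end{corollary}

We first prove the converse for $N_{G_{\mathcal V}}$, then achievability, and then deduce both statements.

\subsubsection{Converse}

\begin{proposition}\label{prop:conv}
As a MAC, $N_{G_{\mathcal V}}$ satisfies $\mathcal C^r\subseteq\mathcal P^r+[0,c_r]^K$, where
\[
c_{\C}=18(1+\log K),\qquad c_{\Q}=6K^2\log(J+1),\qquad c_{\NS}=1.
\]
\end{proposition}

The quantum case needs three lemmas. Call a sub-POVM $(B_{z,\alpha})$ \emph{$\mu$-flat} if
\[
\sum_\alpha B_{z,\alpha}\le\mu\Id\qquad\text{for every }z.
\]
In our application, $z$ lists questions and $\alpha$ lists field keys. The first lemma extracts flat measurements from a code, even one with a very small success probability.

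\begin{lemma}\label{lem:flat}
For each $i\in[K]$ and $m_i\in\mathcal M_i$, let $(A^i_{z_i,\alpha_i|m_i})$ be a sub-POVM on the $i$-th part of a state $\rho$. Let $\Omega$ be a set of outcome tuples $(z,\alpha)$, and let $g=(g_1,\dots,g_K)$ be a function of $z=(z_1,\dots,z_K)$. Suppose that, for uniform $m$,
\begin{equation}\label{eq:succ}
\E_m\sum_{(z,\alpha)\in\Omega:\ g(z)=m}\Tr\Big(\rho\bigotimes_iA^i_{z_i,\alpha_i|m_i}\Big)\ge p>0.
\end{equation}
Put $\mu_i=2^{K+1}K/(p|\mathcal M_i|)$. Then there are $\mu_i$-flat sub-POVMs $B^i$ with
\[
\Big\|\sum_{(z,\alpha)\in\Omega}\bigotimes_iB^i_{z_i,\alpha_i}\Big\|\ge2^{-K-1}p.
\]
\end{lemma}
\begin{IEEEproof}
Let $\bar A^i_{z_i}=\E_{m_i}\sum_{\alpha_i}A^i_{z_i,\alpha_i|m_i}$, and let $\Pi^i_{z_i}$ be its spectral projector for the eigenvalues greater than $\mu_i$. For $A=A^i_{z_i,\alpha_i|m_i}$ and $\Pi=\Pi^i_{z_i}$, put
\[
A^{i,+}=\Pi A\Pi,\qquad A^{i,-}=(\Id-\Pi)A(\Id-\Pi),
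\]
with the subscripts suppressed. Then $2(A^{i,+}+A^{i,-})-A=(2\Pi-\Id)A(2\Pi-\Id)\ge0$. Hence
\begin{equation}\label{eq:pinch}
2^{-K}\bigotimes_iA^i\le\bigotimes_iA^{i,-}+\sum_iA^{i,+}\otimes\bigotimes_{k\ne i}(A^{k,+}+A^{k,-}).
\end{equation}
The sub-POVM $B^i=\E_{m_i}A^{i,-}$ is $\mu_i$-flat by the choice of $\Pi^i_{z_i}$. Insert \eqref{eq:pinch} into \eqref{eq:succ}. After dropping the condition $g(z)=m$, the first term contributes at most $\|\sum_\Omega\bigotimes_iB^i\|$.

In the $i$-th remaining term, keep only the condition $g_i(z)=m_i$, and fix $z$. For $k\ne i$, summing over $\alpha_k$ and averaging over $m_k$ gives $\bar A^k_{z_k}$, because this operator commutes with $\Pi^k_{z_k}$. At most one value of $m_i$ contributes, so the $i$-th factor is at most
\[
\frac{\Pi^i_{z_i}}{|\mathcal M_i|}\le\frac{\bar A^i_{z_i}}{\mu_i|\mathcal M_i|}=\frac{p}{2^{K+1}K}\,\bar A^i_{z_i}.
\]
Summing over $z$ shows that this term contributes at most $p/(2^{K+1}K)$. Therefore $2^{-K}p\le\|\sum_\Omega\bigotimes_iB^i\|+2^{-K-1}p$.
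\end{IEEEproof}

The second lemma is the operator inequality for graphs without four-cycles. Its first step, \eqref{eq:s4}, is a fourth-moment expansion of the kind used for noncommutative $\Lambda(4)$-sets and lacunary matrices \cite{Har,HNO}.

\begin{lemma}\label{lem:c4}
Let $T$ be a finite set. For $j\in T$, let $\Gamma_j\subseteq\mathcal U_j\times\mathcal U'_j$ be a finite bipartite graph without four-cycles. Write $u\sim w$ if $(u_j,w_j)\in\Gamma_j$ for all $j$. Let $(A_u)$ and $(B_w)$ be sub-POVMs indexed by $\prod_j\mathcal U_j$ and $\prod_j\mathcal U'_j$. For $D\subseteq T$, let $A_{u_D}$ be the sum of $A_u$ over the coordinates outside $D$, and put $a(D)=\max_{u_D}\|A_{u_D}\|$. Define $b(D)$ in the same way from $B$. Then
\[
\Big\|\sum_{u\sim w}A_u\otimes B_w\Big\|^4\le\sum_{D\subseteq T}a(D)\,b(T\setminus D).
\]
\end{lemma}
\begin{IEEEproof}
First consider a block matrix $Z$ supported on one graph without four-cycles. In the expansion
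\[
\|Z\|_4^4=\sum_{u,u',w,w'}\Tr\big(Z_{uw}Z_{u'w}^\dagger Z_{u'w'}Z_{uw'}^\dagger\big),
\]
every nonzero term has $u=u'$ or $w=w'$. The terms with both equalities are nonnegative. By inclusion--exclusion,
\begin{equation}\label{eq:s4}
\|Z\|_4^4\le\sum_u\|Z_{u\,\cdot}\|_4^4+\sum_w\|Z_{\cdot\,w}\|_4^4,
\end{equation}
where $Z_{u\,\cdot}$ is a block row and $Z_{\cdot\,w}$ is a block column. Now let $Z$ be supported on the relation $\sim$. Apply \eqref{eq:s4} successively for each $j\in T$, grouping rows by $u_j$ and columns by $w_j$. With $D^c=T\setminus D$, we get
\begin{equation}\label{eq:s4n}
\|Z\|_4^4\le\sum_{D\subseteq T}\ \sum_{u_D,\,w_{D^c}}\big\|Z[u_D,w_{D^c}]\big\|_4^4.
\end{equation}
Here $Z[u_D,w_{D^c}]$ is the submatrix whose row indices extend $u_D$ and whose column indices extend $w_{D^c}$.

Let $\lambda$ be the norm to be bounded, and view an eigenvector with eigenvalue $\lambda$ as a matrix $\Psi\ne0$. Replacing each $B_w$ by its transpose, which does not change $b$, we have $\sum_{u\sim w}A_u\Psi B_w=\lambda\Psi$. Put
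\[
Z^0_{uw}=A_u^{1/2}\Psi B_w^{1/2},\qquad Z_{uw}=\begin{cases}Z^0_{uw}&\text{if }u\sim w,\\0&\text{otherwise.}\end{cases}
\]
The block row $(A_u^{1/2})_u$ and the block column $(B_w^{1/2})_w$ are contractions. Multiplying $Z$ by them on the left and right gives $\lambda\Psi$. Thus
\begin{equation}\label{eq:eig}
\lambda\|\Psi\|_4\le\|Z\|_4.
\end{equation}

Fix $u_D$ and $w_{D^c}$. The condition $(u_j,w_j)\in\Gamma_j$ then involves only the column index for $j\in D$, and only the row index for $j\in D^c$. So $Z[u_D,w_{D^c}]$ is obtained from $Z^0[u_D,w_{D^c}]$ by setting whole rows and columns to zero. By this and the polar decomposition,
\[
\|Z[u_D,w_{D^c}]\|_4\le\|Z^0[u_D,w_{D^c}]\|_4=\big\|A_{u_D}^{1/2}\Psi B_{w_{D^c}}^{1/2}\big\|_4.
\]
For any matrix $\Phi$, writing $\sigma=\Phi\Phi^\dagger$, we have
\[
\sum_{u_D}\|A_{u_D}^{1/2}\Phi\|_4^4=\sum_{u_D}\Tr(A_{u_D}\sigma A_{u_D}\sigma)\le a(D)\sum_{u_D}\Tr(\sigma A_{u_D}\sigma)\le a(D)\|\Phi\|_4^4.
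\]
The analogous inequality holds for right multiplication by $B_{w_{D^c}}^{1/2}$. Hence the term indexed by $D$ in \eqref{eq:s4n} is at most $a(D)b(D^c)\|\Psi\|_4^4$. Combine this with \eqref{eq:eig} and divide by $\|\Psi\|_4^4$.
\end{IEEEproof}

The third lemma turns this inequality into a time-sharing schedule for $K$ users. Fix numbers $\mu_i>0$ and nonempty sets $\mathcal Z_{i,j}\subseteq\F$. For a nonempty $\mathcal K\subseteq[K]$ and for $T\subseteq[n]$, define
\[
F(\mathcal K,T)=\sup\Big\|\sum_{\rm open}\ \bigotimes_{i\in\mathcal K}B^i_{z_i,\alpha_i}\Big\|\in[0,1].
\]
Here $z_i\in\prod_{j\in T}\mathcal Z_{i,j}$ lists the questions of user $i$, and $\alpha_i$ lists all field keys of that user at the uses in $T$. The sum runs over the outcomes that open every field lock within $\mathcal K$ at every use in $T$. The supremum is over all $\mu_i$-flat sub-POVMs $B^i$.

\begin{lemma}\label{lem:sched}
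If $h\ge0$ is an integer and $|\mathcal K|\le2^h$, then $T$ has a partition $(T_i)_{i\in\mathcal K}$, with empty parts allowed, such that
\[
\big(2^{-n/3}F(\mathcal K,T)\big)^{4^h}\le\mu_i\prod_{j\in T_i}|\mathcal Z_{i,j}|\qquad\text{for every }i\in\mathcal K.
\]
\end{lemma}
\begin{IEEEproof}
We use induction on $|\mathcal K|$. For $\mathcal K=\{i\}$, flatness gives $F\le\min\{1,\mu_i\prod_{j\in T}|\mathcal Z_{i,j}|\}$, which suffices.

Otherwise, split $\mathcal K$ into nonempty sets $\mathcal K_1,\mathcal K_2$ of size at most $2^{h-1}$. At each use, label the outcomes of the two groups by
\[
u_j=\big(q_i,(\alpha_{ik})_{k\in\mathcal K_2}\big)_{i\in\mathcal K_1},\qquad w_j=\big(q_k,(\alpha_{ki})_{i\in\mathcal K_1}\big)_{k\in\mathcal K_2}.
\]
Join two labels if they open all field locks between the groups. This graph has no four-cycle. Indeed, suppose $u_j,u_j'$ are both adjacent to $w_j,w_j'$. Then \eqref{eq:c4} holds for all $i\in\mathcal K_1$ and $k\in\mathcal K_2$, so the two labels on one side have the same questions. The lock equations then force their keys to agree as well.

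Take any flat sub-POVMs $B^i$ as in the definition of $F(\mathcal K,T)$. Let $A_u$ be the sum of $\bigotimes_{i\in\mathcal K_1}B^i$ over the outcomes that have label sequence $u$ and open all field locks within $\mathcal K_1$ on $T$. Define $B_w$ in the same way for $\mathcal K_2$. These are sub-POVMs, and the operator in the definition of $F(\mathcal K,T)$ is $\sum_{u\sim w}A_u\otimes B_w$.

Fix $D\subseteq T$ and $u_D$. In the sum defining $A_{u_D}$, drop all conditions at the uses in $D$ except the values of the questions. This only adds positive terms. For each $i$, fixing the questions on $D$ and summing over the keys on $D$ turns $B^i$ into a $\mu_i$-flat sub-POVM for the uses $T\setminus D$. Therefore $a(D)\le F(\mathcal K_1,T\setminus D)$. Similarly, $b(T\setminus D)\le F(\mathcal K_2,D)$. Lemma~\ref{lem:c4} now yields
\[
F(\mathcal K,T)^4\le2^n\max_{D\subseteq T}F(\mathcal K_1,T\setminus D)\,F(\mathcal K_2,D).
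\]
Since $F\le1$, a maximizing $D$ satisfies
\[
\big(2^{-n/3}F(\mathcal K,T)\big)^4\le2^{-n/3}\min\{F(\mathcal K_1,T\setminus D),\,F(\mathcal K_2,D)\}.
\]
Raise this to the power $4^{h-1}$. Apply the induction hypothesis to $(\mathcal K_1,T\setminus D)$ and to $(\mathcal K_2,D)$, and unite the two partitions.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:conv}]
For one channel use, let $S=v$ if the input wins in mode $v$, and let $S=0$ if it loses. Since $\mathcal P^r$ is compact and downward closed, it suffices to bound each achievable $R$ coordinatewise by a point of $\mathcal P^r$ plus $c_r+o(1)$.

\emph{No-signaling cooperation.} Given $X_{-i}$, the variable $S$ takes at most two values. The output can be generated from $X_{-i}$, $S$, and, when $S\ne0$, the question $Q_i$. For every input distribution, it follows that
\begin{equation}\label{eq:single}
I(X_i;Y|X_{-i})\le1+\sum_{v\in\mathcal V}\Pr(S=v)H(Q_i|S=v).
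\end{equation}
Here $H(Q_i|S=v)\le\ell_{v,i}$, and $\sum_v\Pr(S=v)\ell_v\in\mathcal P^{\NS}$. Averaging over the uses in \eqref{eq:cut} proves the claim.

\emph{Classical cooperation.} With deterministic encoders, the inputs at each use are independent. Put $\iota_i=-\log P_{Q_i}(Q_i)$. Let $i^*$ be the first index at which $\iota_i$ is largest, and let $\iota'=\max_{i\ne i^*}\iota_i$.

Fix $\tau\ge0$ and a lock between users $i$ and $k$. Let $\phi(X_i,X_k)$ indicate that this lock is open and $\iota_i,\iota_k>\tau$. Take three independent copies of each input. Two applications of Jensen's inequality give
\[
(\E\phi)^9\le\E\prod_{a,b\in[3]}\phi\big(X_i^{(a)},X_k^{(b)}\big)\le6\cdot2^{-\tau}.
\]
The last step uses Lemma~\ref{lem:free}: the product vanishes unless one of six pairs of questions coincides at a value of probability less than $2^{-\tau}$. Let $\mathcal L$ be the event that $S$ is a mode of type $\Q$ or $\NS$. There are fewer than $K^2$ locks, so $\Pr(\mathcal L,\ \iota'>\tau)\le K^2(6\cdot2^{-\tau})^{1/9}$. Integrating the minimum of this bound and one gives
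\begin{equation}\label{eq:second}
\E[\iota'\,1_{\mathcal L}]\le18\log K+\log6+9/\ln2<18\log K+16.
\end{equation}
Entropy is at most cross-entropy. Using the equal mixture of $P_{Q_i}$ and the uniform distribution on $\mathcal Q_{v,i}$, we obtain
\[
H(Q_i|S=v)\le1+\E[\min\{\iota_i,\ell_{v,i}\}|S=v]\le1+\ell_{v,i}\Pr(i^*=i|S=v)+\E[\iota'|S=v].
\]
Insert this into \eqref{eq:single} for modes of types $\Q$ and $\NS$, and use the bound $\ell_{v,i}$ for modes of type $\C$. By \eqref{eq:second}, $I(X_i;Y|X_{-i})$ is at most $c_{\C}$ plus the $i$-th coordinate of
\[
\sum_{\mathrm{type}(v)=\C}\Pr(S=v)\,\ell_v+\sum_{\mathrm{type}(v)\ne\C}\ \sum_{k\in[K]}\Pr(S=v,\,i^*=k)\,\ell_{v,k}e_k.
\]
This vector lies in $\mathcal P^{\C}$. Averaging in \eqref{eq:cut} again proves the claim.

\emph{Quantum cooperation.} Consider a code of length $n$ with success probability at least $1/2$. Realize the channel by drawing in advance the uniform symbols that it outputs on losing inputs. There are $(J+1)^n$ possible sequences $S^n$. We can therefore fix these symbols and a sequence $s^n$ so that
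\[
\Pr(S^n=s^n,\ \hat M=M)\ge p:=\tfrac12(J+1)^{-n}.
\]
Let $T$ be the set of uses at which $s_j$ is a mode of type $\NS$. Let $T'$ be the set at which it is a mode of type $\C$ or $\Q$. For $j\in T\cup T'$, put $\mathcal Z_{i,j}=\mathcal Q_{s_j,i}$.

Let $z_i$ list the questions of user $i$ on $T\cup T'$, and let $\alpha_i$ list that user's field keys on $T$. On the event $S^n=s^n$, each $z_i$ lies in $\prod_j\mathcal Z_{i,j}$, all field locks are open on $T$, and the decoder output is a fixed function $g(z)$. Coarse-grain each encoding POVM to the outcome $(z_i,\alpha_i)$, discarding outcomes with $z_i\notin\prod_j\mathcal Z_{i,j}$. Then \eqref{eq:succ} holds, where $\Omega$ is the condition that all field locks are open on $T$.

Apply Lemma~\ref{lem:flat}, and sum the resulting operators over the questions on $T'$. Since $\Omega$ does not involve these questions, we obtain
\[
F([K],T)\ge2^{-K-1}p\qquad\text{for}\qquad\mu_i=\frac{2^{K+1}K}{p|\mathcal M_i|}\prod_{j\in T'}2^{\ell_{s_j,i}}.
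\]
Put $\kappa=4^{\lceil\log K\rceil}$, so that $\kappa+1\le4K^2$. Apply Lemma~\ref{lem:sched} and take logarithms. There is a partition $(T_i)$ of $T$ such that, for every $i$,
\begin{equation}\label{eq:qconv}
\frac{\log|\mathcal M_i|}{n}\le\frac1n\sum_{j\in T'\cup T_i}\ell_{s_j,i}+(\kappa+1)\log(J+1)+\frac\kappa3+O_K(1/n).
\end{equation}
The first term on the right is the $i$-th coordinate of
\[
\frac1n\Big(\sum_{j\in T'}\ell_{s_j}+\sum_{k\in[K]}\sum_{j\in T_k}\ell_{s_j,k}e_k\Big).
\]
This is a convex combination of zero and vectors in \eqref{eq:P} with $r=\Q$, so it lies in $\mathcal P^{\Q}$. The next two terms of \eqref{eq:qconv} sum to at most $c_{\Q}$.
\end{IEEEproof}

\subsubsection{Achievability}

\begin{proposition}\label{prop:ach}
As an IC, $N_{G_{\mathcal V}}$ satisfies $\mathcal P^r\subseteq\mathcal C^r$ for each $r$.
\end{proposition}
\begin{IEEEproof}
Let $v$ have type at most $r$. Every transmitter announces $v$ and sends its message as a question $q_i\in\mathcal Q_{v,i}$. For type $\Q$, each pair opens its square lock with $85\ell$ copies of the perfect magic square strategy. For type $\NS$, each pair $i<k$ uses an independent box that outputs a uniform $\alpha_{ik}$ and $\alpha_{ki}=q_iq_k-\alpha_{ik}$. Either output alone is uniform, so these boxes together are no-signaling. Unused keys are set to zero.

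Every input wins, so $\ell_v$ is achievable with zero error. In particular, $\ell_v\in\mathcal C^{\NS}$ for all $v$. Lemma~\ref{lem:adm} then gives $\ell_{v,i}e_i\in\mathcal C^{\C}$ for all $v$ and $i$. Thus the rate region $\mathcal C^r$ contains all vectors in \eqref{eq:P}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For each $r$ and each vertex $R$ of $\mathcal R^r$, introduce a mode of type $r$ with vector $(\lfloor LR_i\rfloor)_i$. Because the regions are nested and have equal intercepts, all vectors in \eqref{eq:P} lie in $L\mathcal R^r$. Hence $\mathcal P^r\subseteq L\mathcal R^r$. Conversely, every point of $L\mathcal R^r$ is within distance one of $\mathcal P^r$. Propositions~\ref{prop:conv} and~\ref{prop:ach} and Remark~\ref{rem:mac} now give \eqref{eq:main}, since $1\le c_r\le9K^2\log(J+1)$.

For a general admissible triple, choose nested finite $\varepsilon$-nets of the three regions, each containing the $K$ intercept points on the axes. The smallest rate regions containing these nets form an admissible triple of polytopes within distance $\varepsilon$ of the given one. Apply \eqref{eq:main}, and let $L\to\infty$ and then $\varepsilon\to0$. Necessity follows from Lemma~\ref{lem:adm}, because admissibility is preserved by scaling and by Hausdorff limits.
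\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:sum}]
The displayed bounds follow from Propositions~\ref{prop:conv} and~\ref{prop:ach} with $J=1$, together with the bound $K\ell$ on the output entropy. For any channel with at most $2^{K\ell}$ outputs, Lemma~\ref{lem:adm} gives $\mathcal C_s^{\NS}-\mathcal C_s^{\C}\le(1-1/K)\mathcal C_s^{\NS}\le(K-1)\ell$. That lemma also places every pair of ratios in the stated triangle. The channels of Example~\ref{ex:three} approach any given point of the triangle as $\ell\to\infty$.
\end{IEEEproof}

\begin{remark}
An input symbol of $N_\ell^{\Q}$ has $O(K\ell)$ bits, and the optimal code uses $O(K^2\ell)$ EPR pairs per channel use. Pairwise entanglement therefore suffices to approach the factor $K$. The converse for $N_\ell^{\NS}$ allows arbitrary $K$-partite states and joint measurements over the whole block.
\end{remark}

\subsection{An exact criterion for every game channel}

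We now return to the full class of Definition~\ref{def:game}. Put $U=\sum_i(\log|\mathcal Y_i|-h_i)$. Nam et al. \cite{Nam} proved that $\mathcal C_s^r\le U$, that a perfect strategy attains $U$, and that classical codes fall short when $p_w^{\C}(G)<1$. The main new content of the next theorem is the necessity of value one for $r=\Q$ and $r=\NS$.

\begin{theorem}\label{thm:iff}
For every game $G$, every $G$-game channel used as an IC or a MAC, and every $r\in\{\C,\Q,\NS\}$, we have $\mathcal C_s^r\le U$, with equality if and only if $p_w^r(G)=1$. In particular, $p_w^{\Q}(G)<p_w^{\NS}(G)=1$ implies $\mathcal C_s^{\Q}<\mathcal C_s^{\NS}$.
\end{theorem}

For instance, every game channel of the CHSH game has $\mathcal C_s^{\Q}<\mathcal C_s^{\NS}$. In the proof, we find a channel use at which each question is almost independent of everything held by the other transmitters. We then obtain a strategy by local unitaries. This last step is adapted from parallel repetition arguments for entangled games \cite{JPY,CS}.

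We use the following form of Uhlmann's theorem combined with the Powers--St{\o}rmer inequality \cite{Uhl,PS}. If vectors $\varphi,\varphi'\in\mathcal H\otimes\mathcal H'$ have reduced operators $\sigma,\sigma'$ on $\mathcal H'$, then some unitary $V$ on $\mathcal H$ satisfies
\begin{equation}\label{eq:uhl}
\|(V\otimes\Id)\varphi-\varphi'\|^2=\Tr\sigma+\Tr\sigma'-2\|\sqrt\sigma\sqrt{\sigma'}\|_1\le\|\sigma-\sigma'\|_1.
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:iff}]
\emph{Converse.} Choose $\gamma>0$ such that every losing input has output entropy at least $\sum_ih_i+\gamma$. For a code of length $n$, let $\varepsilon_j=\Pr(X_{[K],j}\notin\mathcal W)$ and $\varepsilon=\frac1n\sum_j\varepsilon_j$. Then
\[
I(M;Y^n)\le H(Y^n)-H(Y^n|X^n)\le n(U-\gamma\varepsilon).
\]
Fano's inequality gives $\mathcal C_s^r\le U$. Suppose equality holds. Then there is a sequence of $r$-codes with $I(M;Y^n)/n\to U$, and hence with $\varepsilon\to0$. All limits below are along this sequence.

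Define $\tilde Y_{[K],j}=Y_{[K],j}$ at winning uses. At losing uses, draw $\tilde Y_{[K],j}$ afresh from $\prod_iP_i(\cdot|Q_{i,j})$. Given $(M,X^n)$, the sequence $\tilde Y^n$ is the output of the parallel memoryless channels $P_i$. With $H_2$ the binary entropy, we have $H(Y^n|\tilde Y^n)\le n(H_2(\varepsilon)+\varepsilon\sum_i\log|\mathcal Y_i|)$. Consequently,
\[
0\le\delta:=U-I(M;\tilde Y^n)/n\to0.
\]

For $r\in\{\C,\NS\}$, let $E_i=(M_{-i},X_{-i}^n)$. For $r=\Q$, purify the shared state, give the purifying system to transmitter 1, and let $E_i$ be the systems of the transmitters other than $i$ before they measure. In each case $E_i$ is independent of $M_i$, and $(M_{-i},\tilde Y_{-i}^n)$ can be generated by processing $E_i$. Strong subadditivity and data processing give
\begin{align*}
\sum_jH(\tilde Y_{i,j}|E_i)&\ge H(\tilde Y_i^n|E_i)=I(M_i;\tilde Y_i^nE_i)+H(\tilde Y_i^n|M_iE_i)\\
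&\ge I(M_i;\tilde Y^n|M_{-i})+nh_i.
\end{align*}
As the messages are independent, $\sum_iI(M_i;\tilde Y^n|M_{-i})\ge I(M;\tilde Y^n)$. So the nonnegative numbers $\theta_{i,j}=\log|\mathcal Y_i|-H(\tilde Y_{i,j}|E_i)$ have total at most $n\delta$. For each code, fix a use $j$ with $\varepsilon_j+\sum_i\theta_{i,j}\le\varepsilon+\delta$.

Let $\rho_q^i$ be the subnormalized state of $E_i$ on the event $Q_{i,j}=q$, and put $\Delta_q^i=\rho_q^i-|\mathcal Q_i|^{-1}\sum_{q'}\rho^i_{q'}$. Since a uniform input to $P_i$ gives a uniform output, Pinsker's inequality yields
\begin{equation}\label{eq:pinsker}
\sum_y\Big\|\sum_qP_i(y|q)\Delta_q^i\Big\|_1\le\sqrt{2\theta_{i,j}\ln2}\to0.
\end{equation}
The rows of $P_i$ are linearly independent. Otherwise, the coefficients of a linear dependence would sum to zero, and adding a small multiple of them to the uniform input would give a second capacity-achieving input. Hence each $\Delta_q^i$ is a linear combination, with coefficients depending only on $P_i$, of the operators in \eqref{eq:pinsker}. It follows that
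\begin{equation}\label{eq:eta}
\eta_i:=\sum_q\|\Delta_q^i\|_1\to0\qquad\text{for every }i.
\end{equation}

Let $r\in\{\C,\NS\}$, and take a limit point $P$ of the distributions of $X_{[K],j}$. It is supported on $\mathcal W$. By \eqref{eq:eta}, under $P$ each $Q_i$ is uniform and independent of $X_{-i}$. Thus the question tuple is uniform, and $P(a|q)$ is a perfect no-signaling strategy. For $r=\C$, deterministic encoders make $P$ a product distribution, so this strategy is classical.

Let $r=\Q$. Average each encoding POVM over its message and keep only the symbol at use $j$. By Naimark's dilation, we may assume that these POVMs $(\Pi^i_{q,a})$ are projective and act on a pure state $\varphi$. The local isometries involved do not change $\eta_i$. Put $\Pi_q^i=\sum_a\Pi^i_{q,a}$. By \eqref{eq:uhl}, there are unitaries $V_q^i$ on system $i$ with
\[
\big\||\mathcal Q_i|^{-1/2}V_q^i\varphi-\Pi_q^i\varphi\big\|^2\le\|\Delta_q^i\|_1.
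\]
Define local isometries $V_i=|\mathcal Q_i|^{-1/2}\sum_q|q\rangle\otimes V_q^i$ and $W_i=\sum_q|q\rangle\otimes\Pi_q^i$. Then $\|(V_i-W_i)\varphi\|\le\sqrt{\eta_i}$. Replacing one factor at a time gives
\[
\Big\|\Big(\bigotimes_iV_i\Big)\varphi-\Big(\bigotimes_iW_i\Big)\varphi\Big\|\le\sum_i\sqrt{\eta_i}.
\]
In both states, read the questions from the new registers, and obtain the answers by measuring $(\sum_q\Pi^i_{q,a})_a$. The second state reproduces $X_{[K],j}$ and loses with probability $\varepsilon_j$. The first gives uniform questions and the answers of a quantum strategy, in which player $i$ applies $V_q^i$ on question $q$. Applying the projector onto the losing outcomes, we conclude that
\[
\sqrt{1-p_w^{\Q}(G)}\le\sqrt{\varepsilon_j}+\sum_i\sqrt{\eta_i}\to0.
\]

\emph{Achievability.} Suppose $p_w^r(G)=1$, and take a strategy of type $r$ that loses with probability at most $\varepsilon$. Using it independently at each channel use gives a memoryless IC whose inputs are the questions. With independent uniform random codebooks and interference treated as noise, all rates $R_i<I(Q_i;Y_i)$ are achievable \cite[Ch.~6]{EK}. The distribution of $(Q_i,Y_i)$ is within total variation distance $\varepsilon$ of that for a uniform input to $P_i$. Hence $\sum_iI(Q_i;Y_i)\to U$ as $\varepsilon\to0$.
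\end{IEEEproof}

\section{Conclusion and Discussion}\label{sec:conc}

Up to scaling and limits, the classical, quantum, and no-signaling capacity regions of a DM-IC or DM-MAC can be any three nested rate regions with equal intercepts. Either step of the hierarchy can account for the whole factor $K$ in sum capacity, and the factor can be divided between the steps in any proportion. For each individual game channel, the value of the game decides which types of cooperation attain the bound $U$.

Several questions remain. Theorem~\ref{thm:main} describes which gains occur, but it does not decide whether a given channel has a gain. Likewise, Theorem~\ref{thm:iff} does not compare two types of cooperation when both have game value less than one. We have not optimized the additive constants, and our ratios approach $K$ only as the alphabets grow. The largest gains for fixed small alphabets are still unknown to us.

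\end{document}
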